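\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newtheorem{algo}{Algorithm}
\newcommand{\EE}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\cF}{\mathcal F}
\newcommand{\cH}{\mathcal H}
\newcommand{\cI}{\mathcal I}
\newcommand{\cL}{\mathcal L}
\newcommand{\cU}{\mathcal U}
\newcommand{\cZ}{\mathcal Z}
\newcommand{\e}{\varepsilon}

\title{Optimal rates for boosted hazards with\\ time-dependent covariates and unknown links}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Lee, Chen and Ishwaran proved that gradient boosting consistently estimates a hazard with time-dependent covariates within a fixed finite-dimensional model. For trees on $d$ cells their bound decays no faster than $n^{-1/(8d)}$. We show that the error of their estimator has the parametric order $d/n$, but that its stopping rule can destroy consistency once $d$ outgrows $\log^2n$. We then study a boosting procedure that refits its coefficients and lets the weak learners see the previous fit. It satisfies a finite-sample oracle inequality with no bounds on the hazard and no condition on the covariate distribution. The oracle may be an ensemble of weak learners, or any function defined implicitly as the fixed point of a monotone contracting ensemble. As a result, shallow trees attain minimax rates up to logarithms even when the hazard has low-order structure only after an unknown, time-varying transformation. This covers multiplicative and additive hazard models with one estimator.
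\end{abstract}

\section{Introduction}

Hazard regression with time-dependent covariates converts a stream of measurements, such as a patient's laboratory values or a borrower's balances, into a current risk. The analyst must usually decide beforehand how the effects combine: they multiply in Cox's model and add in Aalen's. Boosted trees promise to remove such decisions. However, a sum of shallow trees on the log scale is still a multiplicative model, and the known error bounds are far from optimal.

This paper addresses both problems. Our starting point is the boosted hazard estimator of Lee, Chen and Ishwaran~\cite{LCI}, on which the BoXHED software is based~\cite{Wang,Pakbin}. Sandqvist~\cite{Sand} recently proved consistency of boosted hazards over a growing sieve, for hazards bounded away from zero and infinity, and left rates of convergence open.

Rates are known for other estimators. With time-dependent covariates these include splines~\cite{HS} and kernel estimators for additive or multiplicative hazards~\cite{LNG}. They assume a positive design density and a specified link. With static covariates there are oracle inequalities for model selection~\cite{CGG} and the lasso~\cite{Lemler}, and Munch et al.~\cite{Munch} obtain squared error $n^{-2/3}$, up to logarithms, for the highly adaptive lasso. In ordinary regression with an unknown link, Horowitz and Mammen~\cite{HM} reach optimal rates by solving a nonconvex problem globally, while the efficient algorithms of~\cite{Kalai,HTY} come with rates no faster than $n^{-1/2}$.

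\subsection{The survival framework}

We use the setting of~\cite{Aalen,LCI}. A subject has a predictable covariate process $X(t)\in\mathcal X\subseteq\RR^p$ and a predictable at-risk indicator $Y(t)$, for $t\in[0,1]$. Put $Z(t)=(t,X(t))\in\cZ=[0,1]\times\mathcal X$. Let $T$ be the failure time, and let $\Delta=1$ if failure is observed and $\Delta=0$ otherwise. The process $N(t)=\Delta I(T\le t)$ has intensity $Y(t)\lambda(Z(t))$, where $\lambda:\cZ\to[0,\infty)$ is unknown. We observe $n\ge3$ independent copies. Define the exposure and failure measures by
\[
\int f\,d\mu_n=\frac1n\sum_{i=1}^n\int_0^1Y_i(t)f(Z_i(t))\,dt,\qquad
\int f\,d\pi_n=\frac1n\sum_{i=1}^n\Delta_if(Z_i(T_i)).
\]
Both have mass at most one. With $\mu=\EE\mu_n$ we have $\EE\pi_n=\lambda\mu$. We write $\|\cdot\|_Q$ for the norm of $L^2(Q)$. The likelihood risk of a log-hazard $F$ and its excess are
\[
R_n(F)=\int e^Fd\mu_n-\int F\,d\pi_n,\qquad E_n(F)=R_n(F)-R_n(\log\lambda).
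\]
For bounded $F$ we use a Kullback--Leibler loss and a Hellinger-type loss,
\[
D(F)=\EE E_n(F)=\int\Big(\lambda\log\frac{\lambda}{e^F}-\lambda+e^F\Big)d\mu,\qquad
\cL(F)=\EE\Big[1\wedge\int_0^1Y\big(e^{F/2}-\sqrt\lambda\big)^2(Z)\,dt\Big].
\]
If $F$ is an estimator, the expectation in $\cL(F)$ is over a new subject. The loss $\cL$ makes sense for unbounded hazards. If $\lambda\le\Lambda$ for some $\Lambda\ge1$, it controls the loss used in~\cite{LCI}:
\begin{equation}\label{eq:L2}
\|e^F\wedge\Lambda-\lambda\|_\mu^2\le4\Lambda^2\cL(F).
\end{equation}
Indeed, capping at $\Lambda$ does not increase the time integral in $\cL$ and makes it at most $\Lambda$, while $(v-v')^2\le4\Lambda(\sqrt v-\sqrt{v'})^2$ on $[0,\Lambda]$.

\subsection{The existing guarantee is confined to small models}\label{sec:LCI}

The procedure of~\cite{LCI} works in a $d$-dimensional space $\cF$ of bounded functions. Let $\nabla R_n(F)\in\cF$ be the gradient for the inner product of $L^2(\mu_n)$. Starting from $F_0=0$, it iterates
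\begin{equation}\label{eq:LCI}
F_{k+1}=F_k-\frac{\nu_n}{k+1}h_k,\qquad \|h_k\|_{\mu_n}=1,\qquad
\langle\nabla R_n(F_k),h_k\rangle_{\mu_n}\ge\e\|\nabla R_n(F_k)\|_{\mu_n}.
\end{equation}
Here $\e\in(0,1]$, and any such $h_k\in\cF$ is called an $\e$-gradient. The iteration stops if the gradient vanishes or if the next iterate would have uniform norm at least $\Psi_n$. The tuning satisfies $\Psi_ne^{\Psi_n}=n^{1/4}$ and $\nu_n^2e^{\Psi_n}\to0$. Let $\tilde\lambda$ be the exponential of the last iterate, or of the limit if the iteration never stops.

The analysis in~\cite{LCI} uses the following conditions.
\begin{itemize}
\item[(A)] We have $0<\Lambda_L\le\lambda\le\Lambda_U<\infty$, and $\|\cdot\|_\mu$ is a norm on $\cF$. Either $\log\lambda\in\cF$, or $\cF$ consists of the step functions on a partition into $d$ cells (the tree case).
\end{itemize}
Let $F^*$ minimize $D$ over $\cF$ and put $\lambda^*=e^{F^*}$. This is $\lambda$ in the first case and the cellwise $\mu$-average of $\lambda$ in the second. Propositions 3 and 4 of~\cite{LCI} state that, with high probability,
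\begin{equation}\label{eq:old}
\|\tilde\lambda-\lambda\|_\mu^2\le\|\lambda^*-\lambda\|_\mu^2
+O\Big\{\Big(\frac{\log n}{4n^{1/4}}\Big)^{\e/(\alpha\hat\gamma)}\Big\},
\end{equation}
where $\hat\gamma\ge1$ and $\alpha=2\sup_{F\in\cF}\|F\|_\infty/\int|F|d\mu$. For trees $\alpha\ge2d$, so the remainder tends to zero only if $d=o(\log n)$. The uniform norm is used there to control both the complexity of the fit and the curvature $e^F$ of the risk. Without it, each needs a new argument.

\subsection{Contributions}

The main result is the oracle inequality of Proposition~\ref{prop:main}. It concerns a modified boosting procedure, needs no part of (A), and compares the estimator with a nonconvex class that extends the usual ensembles. Proposition~\ref{prop:lower} gives a lower bound that matches its remainder up to logarithms. Proposition~\ref{prop:trees} deduces minimax rates for trees under an unknown link. For the unmodified procedure~\eqref{eq:LCI}, Proposition~\ref{prop:old} replaces the remainder in~\eqref{eq:old} by $O(d/n)$. It also shows that arbitrary $\e$-gradients cannot be allowed in that procedure when $d$ grows polynomially.

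Several ingredients are borrowed. Refitting with a penalized choice of the number of steps comes from Barron et al.~\cite{BCDD}, and our complexity bound follows Barron and Cover~\cite{BC}. Siegel and Xu~\cite{SX} and Li and Siegel~\cite{LS} discovered that refitting converges at a rate governed by the volumes spanned by the dictionary; see~\cite{LZ} for convex functionals on Sobolev spaces. Using the previous prediction as a covariate is a device from multicalibration~\cite{GH,Haim}, related to the regression graphs of~\cite{Kalai}. The new steps are Lemma~\ref{lem:pass}, which carries the volume argument over to a risk of unbounded curvature, and Lemma~\ref{lem:feedback}, which makes feedback contract the likelihood risk.

Section~\ref{sec:est} defines the estimator, Section~\ref{sec:rates} states the guarantees, and Section~\ref{sec:trees} treats trees. Longer proofs are collected in the Appendix.

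\section{The boosted hazard estimator with feedback}\label{sec:est}

\subsection{Specifying the weak learners}

Let $\cH$ be a set of $M<\infty$ measurable functions $h:\cZ\times\RR\to[-1,1]$, and put $\ell=\log(Mn)$. The second argument of $h$ receives an earlier estimate $U$ of the log-hazard, and we write $h[U](z)=h(z,U(z))$. An \emph{ensemble of norm at most $B$} is a function
\[
\Phi_\theta=\theta_0+\sum_{h\in\cH}\theta_hh,\qquad|\theta_0|+\sum_h|\theta_h|\le B .
\]

\begin{definition}
For $0<a\le1$, let $\cI(B,a)$ be the set of solutions $F$ of
\[
F(z)=\Phi(z,F(z))\qquad(z\in\cZ),
\]
as $\Phi$ ranges over the ensembles of norm at most $B$ that are nondecreasing and $(1-a)$-Lipschitz in their second argument.
\end{definition}

Each such $\Phi$ has a unique fixed point $F$, and $|F|\le B$. The case $a=1$ gives ordinary ensembles, which do not depend on the second argument.

We measure the size of $\cH$ by the Gram determinants
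\[
w_m=\sup_Q\max_{h_1,\dots,h_m\in\cH}\Big\{\det\Big(\int h_ih_j\,dQ\Big)_{i,j\le m}\Big\}^{1/m},
\]
where $Q$ ranges over sub-probability measures on $\cZ\times\RR$. Then $w_m\le1$, and $w_m=0$ if $m$ exceeds the dimension of the span of $\cH$. Also $w_m$ is nonincreasing. To see this, run Gram--Schmidt, always taking next the vector farthest from the current span. The squared distances are then nonincreasing, and the determinant is their product.

\subsection{The procedure}

The derivative of $R_n$ at $F$ in the direction $f$ is $g_F(f)=\int fe^Fd\mu_n-\int f\,d\pi_n$. Fix $\e\in(0,1]$, and put $\rho=n^{-6}$ and $|\theta|^2=\sum_h\theta_h^2$. For a bounded input $U$ define
\[
P(\theta)=R_n(\Phi_\theta[U])+\frac\rho2|\theta|^2,\qquad|\theta_0|\le n^8 .
\]
The ridge term and the constraint serve only to keep the coefficients polynomially bounded.

\begin{algo}\label{alg}
A \emph{pass} of length $r$ with input $U$ does the following for $k=0,\dots,r$.
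\begin{enumerate}
\item Let $\theta^k$ minimize $P$ subject to $\theta_h=0$ for $h\notin\{h_1,\dots,h_k\}$. Put $F_k=\Phi_{\theta^k}[U]$.
\item If $k<r$, choose by any measurable rule an unused $h_{k+1}\in\cH$ such that
\[
|g_{F_k}(h_{k+1}[U])|\ge\e\max_{h\text{ unused}}|g_{F_k}(h[U])|.
\]
\end{enumerate}
The pass returns $F_r$ with its coefficients rounded to the nearest multiples of $n^{-2}$.

For $1\le r\le n\wedge M$ set $U_{r,0}=0$. For $1\le j\le n$ let $U_{r,j}$ be the output of a pass of length $r$ with input $U_{r,j-1}$. The log-hazard estimator $\hat F$ is a $U_{r,j}$ with $j\ge1$ that minimizes
\[
R_n(U_{r,j})+92\,rj\ell/n .
\]
\end{algo}

The algorithm makes polynomially many calls to the weak learner and solves polynomially many smooth convex programs. It is given no information about $\lambda$, $\mu$, $B$ or $a$.

\section{Convergence rates}\label{sec:rates}

\subsection{Strategy}

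Let $F\in\cI(B,a)$ be the fixed point of $\Phi$, and let a pass turn $U$ into $U^+$. We decompose
\begin{align*}
\tfrac23\cL(U^+)={}&\{\tfrac23\cL(U^+)-E_n(U^+)\}&&\text{(I)\quad complexity}\\
&+\{R_n(U^+)-R_n(\Phi[U])\}&&\text{(II)\quad curvature}\\
&+E_n(\Phi[U]).&&\text{(III)\quad contraction}
\end{align*}
Term (I) is small because $U^+$ has a short description. Term (II) is small because a pass competes with every ensemble built on its input. Term (III) is essentially at most $(1-a)E_n(U)$, so logarithmically many passes suffice.

\subsection{Bounding (I) by counting}

\begin{lemma}\label{lem:count}
(i) In every pass, $\int e^{F_k}d\mu_n\le1$ for all $k$. Each $U_{r,j}$ lies in a nonrandom set $\cU_{r,j}$ of at most $e^{22rj\ell}$ bounded functions.

(ii) For every nonrandom bounded $G$, $\EE\exp\{n\cL(G)/6-nE_n(G)/4\}\le1$.
\end{lemma}

\subsection{Bounding (II) without a bound on the curvature}

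For $B\le\e n$ and an integer $m\ge1$, define
\begin{equation}\label{eq:tau}
\tau=\frac{B^2w_m}{\e^2m}+\frac1n .
\end{equation}

\begin{lemma}\label{lem:pass}
Suppose $2m\le n$ and $\tau\log^4n\le1/2400$. For every sample, every input $U$ and every ensemble $\Phi$ of norm at most $B$, a pass of length $r=2m\wedge M$ returns $U^+$ with
\[
R_n(U^+)\le R_n(\Phi[U])+20\tau .
\]
\end{lemma}

No factor $e^B$ appears, although the iterates have no useful uniform bound. This matters in Section~\ref{sec:trees}, where $B$ grows like a power of $n$. The proof uses a maximal inequality to dominate all the curvatures $e^{F_k}$, up to controlled factors, by a single function of integral at most two.

\subsection{Bounding (III) by contraction}

\begin{lemma}\label{lem:feedback}
Let $F\in\cI(B,a)$ be the fixed point of $\Phi$. For bounded $U$ put $U^\dagger=(1-a)U+(1+a)F-\Phi[U]$. Then
\[
E_n(\Phi[U])\le(1-a)E_n(U)+(1+a)E_n(F)-E_n(U^\dagger).
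\]
\end{lemma}

\begin{proof}
At each $z$ we have $\Phi[U]-F=s(U-F)$ for some $s=s(z)\in[0,1-a]$. Hence $U^\dagger-F=(1-a-s)(U-F)$. By convexity,
\[
e^{\Phi[U]}\le se^U+(1-s)e^F,\qquad e^{U^\dagger}\le(1-a-s)e^U+(a+s)e^F .
\]
Add these and integrate against $\mu_n$. The terms involving $\pi_n$ balance by the definition of $U^\dagger$, so
$R_n(\Phi[U])+R_n(U^\dagger)\le(1-a)R_n(U)+(1+a)R_n(F)$. Subtract $2R_n(\log\lambda)$ from both sides.
\end{proof}

Convexity of $R_n$ alone would not give this, because $s$ varies with $z$. The function $U^\dagger$ takes no more values than $U$ does, so Lemma~\ref{lem:count} keeps $E_n(U^\dagger)$ from being very negative.

\subsection{Formal statements}

\begin{proposition}[Oracle inequality]\label{prop:main}
There is a universal constant $C$ such that the following holds for every hazard, every covariate and at-risk process, and every $\cH$. Let $B\le\e n$, $0<a\le1$, $F\in\cI(B,a)$ and $m\ge1$, and define $\tau$ by~\eqref{eq:tau}. Let $J=1$ if $a=1$, and $J=\lceil2a^{-1}\log n\rceil$ otherwise. Then
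\begin{equation}\label{eq:main}
\EE\cL(\hat F)\le\frac3aD(F)+\frac Ca\Big\{\tau+\tau^2\log^8n+\frac{Jm\log(Mn)}n\Big\}.
\end{equation}
If $\log\lambda=F$, then for every $x>0$, with probability at least $1-2e^{-x}$, $\cL(\hat F)$ is at most the right side of~\eqref{eq:main} plus $Cx/(an)$.
\end{proposition}

The term $\tau^2\log^8n$ comes from the unbounded curvature and is negligible at any polynomial rate. If $\cH$ is a basis of a $d$-dimensional space, then $a=1$ and $m=d+1$ give the remainder $Cd\log(dn)/n$, whatever the Gram matrix may be.

\begin{proposition}[Lower bound]\label{prop:lower}
Suppose the covariate path is drawn at time zero from a fixed law and $Y(t)=I(T\ge t)$. Let $Q(\cdot)=\EE\int_0^1I\{Z(t)\in\cdot\}dt$. Let $h_1,\dots,h_m:\cZ\to[-1,1]$ have Gram determinant $w^m$ in $L^2(Q)$. Then, for a universal $c>0$, every estimator $\check F$ satisfies
\[
\sup\Big\{\EE\cL(\check F):\log\lambda=\sum_i\theta_ih_i,\ \sum_i|\theta_i|\le1\Big\}
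\ge c\min\Big\{\frac wm,\frac m{n\log n}\Big\}.
\]
\end{proposition}

\begin{remark}
Let $\cH$ be any class of learners that depend only on the covariates, so that static covariates realize every Gram matrix needed for $w_m$. Put $d_n=\min\{m:nw_m\le m^2\}\le\lceil\sqrt n\rceil$. Taking $m=d_n$ in~\eqref{eq:main} bounds the risk over ensembles of norm one by $C_\e d_n\log(Mn)/n$. Taking $m=d_n-1$ in Proposition~\ref{prop:lower} shows that, in the worst case over designs, every estimator has risk at least $c(d_n-1)/(n\log n)$. Thus the remainder is sharp up to logarithms for each such class with $d_n\ge2$.
\end{remark}

\begin{proposition}[The original procedure]\label{prop:old}
(i) Assume (A). There is a constant $C$ depending only on $\Lambda_L,\Lambda_U$, and there are $n_0,c>0$ depending on the model and on $(\nu_n)$, with the following property. For $n\ge n_0$ and $0<x\le cn$, with probability at least $1-2e^{-x}$, for every $\e$ and every choice of $\e$-gradients, $\log\tilde\lambda$ is the minimizer of $R_n$ over $\cF$ and
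\[
\|\tilde\lambda-\lambda\|_\mu^2\le\|\lambda^*-\lambda\|_\mu^2+C(d+x)/n .
\]

(ii) Let $\lambda\equiv1/2$ and $Y(t)=I(T\ge t)$, and let $\cF$ consist of the step functions on $d$ equal time intervals. Fix $\e<1$. If $d/\log^2n\to\infty$ and $d/n\to0$, there is a choice of $\e$-gradients for which $\|\tilde\lambda-1\|_\mu\to0$ in probability. In particular $\tilde\lambda$ is inconsistent.
\end{proposition}

\section{An implementation with trees}\label{sec:trees}

Let $\mathcal X=[0,1]^p$ with $p\ge1$, and write $z=(z_0,\dots,z_p)$ with $z_0=t$. An \emph{orthant of order $q$} is a product $\prod_{k\in S}I(z_k>s_k)$ with $|S|\le q$. Fix $q\ge1$, put $\bar q=q\vee2$, and allow splits on the grid $\{0,1/n,\dots,1\}$. Let $\cH$ consist of two families.
\begin{itemize}
\item The first is any set of trees in $z$, of depth at most $q$ and with leaf values in $\{-1,0,1\}$, that includes the grid orthants of order $q$.
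\item The second contains the soft splits $\varrho_v(u)=1\wedge n(u-v)_+$ on the previous fit, for $v\in n^{-1}\mathbb Z\cap[-n,n]$, and their products with grid splits $I(t>s)$.
\end{itemize}
Then $\ell\le C_q\log(np)$. The smallest such class has $O((np)^q+n^3)$ members, so exhaustive search gives $\e=1$ at polynomial cost.

We consider the transformation model
\begin{equation}\label{eq:model}
\psi(t,\log\lambda(t,x))=f(t,x),\qquad\psi(t,u)=\int_0^u\dot\psi(t,v)\,dv,
\end{equation}
in which both the link $\psi$ and the index $f$ are unknown. For an unknown integer $K\ge1$, assume that $|\log\lambda|\le K$, and that on $[0,1]\times[-K,K]$ the function $\dot\psi$ lies in $[1/K,K]$ and is $K$-Lipschitz in $t$. No continuity of $\dot\psi$ in $v$ is required. The link $\psi=u$ gives multiplicative models and $\psi=e^u-1$ gives additive ones. The index satisfies one of two conditions.
\begin{itemize}
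\item[(V)] The function $f$ is a mixture of orthants of order $q$, with arbitrary corners in $[0,1]$, by a signed measure of total variation at most $K$. Each slab $\{(i-1)/n<z_k<i/n\}$ has $\mu$-measure at most $K/n$. In this case put $\sigma=1$.
\item[(H)] The function $f$ is a sum of at most $K$ functions $f_S(z_S)$ with $1\le|S|\le q$ and $|f_S|\le K$. Each satisfies $|f_S(z)-f_S(z')|\le K\sum_{k\in S}|z_k-z_k'|^{\beta_k}$ for some exponents $\beta_k\in(0,1]$ with $\sum_{k\in S}1/\beta_k\le\sigma$.
\end{itemize}
The slab condition holds if each covariate has marginal densities bounded by $K$ or is recorded on the grid. Condition (H) does not restrict the covariate process at all.

\begin{proposition}[Rates for tree learners]\label{prop:trees}
(i) Under~\eqref{eq:model} with (V) or (H),
\[
\EE\cL(\hat F)\le Cn^{-2/(2+\sigma)}(\log n)^{2(\bar q+2)/3},\qquad C=C(K,p,q,\sigma,\e).
\]

(ii) Under~\eqref{eq:model} with (V), if $\log p\le\sqrt n$, then
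\[
\EE\cL(\hat F)\le C\{\log n\,\log(np)/n\}^{1/2},\qquad C=C(K,q,\e).
\]

(iii) Let $p$ be fixed and $q=p+1$. Without~\eqref{eq:model}, (V) or (H), we have $\EE\cL(\hat F)\to0$ whenever $\int\lambda\log(1+\lambda)\,d\mu<\infty$.

No estimator improves the power of $n$ in (i), or in (ii) when $p\ge\sqrt n$, even if it is known that $\psi=u$.
\end{proposition}

By~\eqref{eq:L2}, the rates in (i) and (ii) also hold in $L^2(\mu)$ after capping at an upper bound for $\lambda$.

\begin{remark}
Feedback cannot be dropped. If $p>q$, the logarithm of the additive hazard $1+(x_1+\dots+x_p)/p$ has a nonzero mixed derivative of order $q+1$. Under a uniform design it therefore lies at positive distance from all sums of depth-$q$ trees. Algorithm~\ref{alg} estimates this hazard at rate $n^{-2/3}$, up to logarithms, already with $q=1$.
\end{remark}

\begin{remark}
With $q=p+1$ and $\psi=u$, (V) is the bounded variation class of~\cite{Munch}, up to the convention at jumps. The squared error there is $n^{-2/3}(\log n)^{4p/3}$. That result requires static covariates with a density bounded above and below, a known variation bound, and absolutely continuous mixing measures. Part (i) replaces these by the slab condition, and has a smaller logarithmic factor when $p>3$.
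\end{remark}

\section{Discussion}

In a fixed model the procedure of~\cite{LCI} eventually computes the maximum likelihood estimator, so the dependence of~\eqref{eq:old} on $\e$ comes from the proof. In large models, refitting and feedback give optimal rates without any control of the uniform norm.

Some limitations remain. The leading constant in~\eqref{eq:main} is $3/a$ rather than one. Our optimal rates need a link whose slope is bounded away from zero. We have not shown that refitting is necessary, and the results do not cover BoXHED as currently implemented. Finally, the numerical constants are conservative, and we have not tested the procedure on data.

\section*{Appendix: Proofs}

\subsection*{Proof of Lemma~\ref{lem:count}}

(i) The minimizers $\theta^k$ exist because $P$ is continuous and coercive on its domain. If $\theta_0^k>-n^8$, optimality gives $\partial P/\partial\theta_0\le0$, that is, $\int e^{F_k}d\mu_n\le\pi_n(\cZ)\le1$.

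If $\theta_0^k=-n^8$, put $s=\sum_h|\theta_h^k|$. Compare $\theta^k$ with the vector that has the same intercept and no learners. Since $k\le n$, this gives $\rho s^2/(2n)\le1+s$. Hence $s\le2n^7+1\le n^8$ and $F_k\le0$, so again $\int e^{F_k}d\mu_n\le1$.

It follows that $|g_{F_k}(h[U])|\le2$ for all $h$. A used learner has $\rho\theta_h^k=-g_{F_k}(h[U])$, so all coefficients lie in $[-n^8,n^8]$. For a given input, a pass therefore has at most $M^r(2n^{10}+1)^{r+1}\le e^{22r\ell}$ possible outputs. Induction on $j$ completes the count.

(ii) For one subject put
\[
\xi=\Delta(G-\log\lambda)(Z(T))-\int_0^1Y(e^G-\lambda)(Z)\,dt,\qquad
\eta=\int_0^1Y(e^{G/2}-\sqrt\lambda)^2(Z)\,dt .
\]
These are almost surely finite because $\EE\pi_n=\lambda\mu$ has mass at most one. Then
\[
e^{(\xi+\eta)/2}=\{(e^G/\lambda)(Z(T))\}^{\Delta/2}\exp\Big\{-\int_0^1Y(e^{G/2}\sqrt\lambda-\lambda)(Z)\,dt\Big\}.
\]
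This is the terminal value of the stochastic exponential of $\int I(\lambda>0)(e^{G/2}\lambda^{-1/2}-1)(dN-Y\lambda\,dt)$. That exponential is a nonnegative local martingale, so its mean is at most one. Also $e^{-\eta/2}\le1-(1\wedge\eta)/3$. By Cauchy--Schwarz,
\[
\EE e^{\xi/4}\le\{\EE e^{(\xi+\eta)/2}\}^{1/2}\{\EE e^{-\eta/2}\}^{1/2}\le e^{-\cL(G)/6}.
\]
The claim follows from independence and $\sum_i\xi_i=-nE_n(G)$. \qed

\subsection*{Proof of Lemma~\ref{lem:pass}}

Write $h$ for $h[U]$ and $\|\cdot\|$ for $\|\cdot\|_{\mu_n}$. Let $\Phi=\Phi_\theta$, $b=B/\e\le n$ and $P_k=P(\theta^k)$. It suffices to show that $P_r<P(\theta)+16\tau$. Indeed $\rho|\theta|^2/2\le1/n$, and rounding changes $F_r$ by at most $1/n$ uniformly, which by Lemma~\ref{lem:count}(i) raises $R_n$ by at most $3/n$.

If $r=M$ then $P_r\le P(\theta)$. So let $r=2m$, and suppose for a contradiction that $P_r\ge P(\theta)+16\tau$.

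\emph{Step 1: consequences of optimality.} Put $d_k=P_k-P_r+16\tau$, which is nonincreasing, and $\gamma_k=|g_{F_k}(h_{k+1})|$. The derivative $\partial_hP(\theta^k)=g_{F_k}(h)+\rho\theta^k_h$ vanishes for used $h$ and equals $g_{F_k}(h)$ for unused $h$. For the intercept, $\partial_0P(\theta^k)(\theta_0^k-\theta_0)\le0$. Convexity and the choice of $h_{k+1}$ give
\begin{equation}\label{eq:gap}
d_k\le P_k-P(\theta)\le b\gamma_k\qquad(k<r).
\end{equation}
In particular $d_0\le2n$, so $\log(d_0/d_r)\le2\log n$.

Let $y_k=e^{F_k/2}$. For $i<k$ the vector $\theta^i$ is feasible at step $k$, so $\langle\nabla P(\theta^k),\theta^i-\theta^k\rangle\ge0$. Together with $e^s-e^{s'}-e^{s'}(s-s')\ge(e^{s/2}-e^{s'/2})^2$, this yields
\begin{equation}\label{eq:breg}
\|y_i-y_k\|^2+\frac\rho2|\theta^i-\theta^k|^2\le d_i-d_k .
\end{equation}

\emph{Step 2: an envelope for the curvature.} Put $v_k=(y_k-y_r)/\sqrt{d_k}$, so that $v_r=0$. For $i<k$ and $s=d_k/d_i$, \eqref{eq:breg} gives
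\[
\|v_i-v_k\|\le\frac{\|y_i-y_k\|}{\sqrt{d_i}}+\|y_k-y_r\|\big(d_k^{-1/2}-d_i^{-1/2}\big)
\le\sqrt{1-s}+1-\sqrt s\le2\sqrt{1-s}.
\]
Thus $\|v_i-v_k\|^2\le4\log(d_i/d_k)$, a bound that is additive over adjacent intervals of indices.

We now use the Rademacher--Menshov argument. Count indices backwards from $r$. Each $v_k$ is a sum of increments over dyadic intervals, with at most one interval of each length. There are $L\le1+\log_2r\le3\log n$ lengths. Hence $\bar v=\max_k|v_k|$ has square at most $L$ times the sum of all squared dyadic increments. Each length contributes at most $4\log(d_0/d_r)$ to the integral of that sum. Therefore
\[
\|\bar v\|^2\le4L^2\log(d_0/d_r)\le V:=72\log^3n .
\]
Let $\bar y=(y_r^2+\bar v^2/V)^{1/2}>0$. Since $y_k\le y_r+\sqrt{d_k}\,\bar v$, Lemma~\ref{lem:count}(i) and Cauchy--Schwarz give
\begin{equation}\label{eq:env}
\|\bar y\|^2\le2,\qquad y_k^2\le(1+Vd_k)\bar y^2 .
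\end{equation}

\emph{Step 3: a triangular matrix.} In $L^2(\mu_n)\oplus\RR^{\cH}$ define, for $1\le i\le r$,
\[
\xi_i=\big((y_{i-1}^2-y_i^2)/\bar y,\ \sqrt\rho\,(\theta_h^{i-1}-\theta_h^i)_h\big),\qquad
\zeta_i=\big(h_i\bar y,\ \sqrt\rho\,\mathbf e_{h_i}\big),
\]
where $\mathbf e_h$ is a coordinate vector. Then $\langle\xi_i,\zeta_j\rangle=\partial_{h_j}P(\theta^{i-1})-\partial_{h_j}P(\theta^i)$. This is zero for $j<i$ and $\pm\gamma_{i-1}$ for $j=i$. The $\zeta_j$ have Gram matrix $\Gamma+\rho I$, where $\Gamma_{ij}=\int h_ih_j\bar y^2d\mu_n$. Cauchy--Schwarz for Gram determinants and Hadamard's inequality give
\begin{equation}\label{eq:det}
\prod_{i=1}^r\gamma_{i-1}^2\le\det(\Gamma+\rho I)\prod_{i=1}^r\|\xi_i\|^2 .
\end{equation}

By~\eqref{eq:breg} and~\eqref{eq:env}, $\|\xi_i\|^2\le4(1+Vd_{i-1})(d_{i-1}-d_i)$. Comparing sums with integrals,
\begin{equation}\label{eq:sum}
\sum_{i=1}^r\frac{\|\xi_i\|^2}{d_{i-1}^2}\le\frac4{d_r}+4V\log\frac{d_0}{d_r}\le\frac1{4\tau}+576\log^4n .
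\end{equation}

Next expand $\det(\Gamma+\rho I)=\sum_S\rho^{r-|S|}\det\Gamma_S$ over principal minors. The image of $\bar y^2\mu_n/2$ under $z\mapsto(z,U(z))$ is a sub-probability measure. Hence $\det\Gamma_S\le(2w_m)^{|S|}$ if $|S|\ge m$. A term with $|S|<m$ is at most $2^r\rho^m=(2n^{-3})^r$. There are $2^r$ terms, so $\det(\Gamma+\rho I)^{1/r}\le4(w_m\vee n^{-3})$.

Insert~\eqref{eq:gap} in~\eqref{eq:det}, take $r$th roots, and apply the arithmetic--geometric mean inequality with~\eqref{eq:sum}. Since $b^2(w_m\vee n^{-3})/m\le\tau$, we obtain
\[
1\le\frac{4b^2(w_m\vee n^{-3})}{2m}\Big(\frac1{4\tau}+576\log^4n\Big)\le\frac12+1152\,\tau\log^4n<1,
\]
a contradiction. \qed

\subsection*{Proof of Proposition~\ref{prop:main}}

Since $\cL\le1$, we may assume that $D(F)<\infty$, $2Jm\le n$ and $\tau\log^4n\le1/2400$. Put
\[
W=\max_{r,j\ge1}\ \max_{G\in\cU_{r,j}}\{n\cL(G)/6-nE_n(G)/4-23rj\ell\}.
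\]
Lemma~\ref{lem:count} gives $\EE e^W\le\sum_{r,j\ge1}3^{-rj}\le1$. Now fix $r=2m\wedge M$ and let $\kappa=92rJ\ell/n$. By the definition of $W$ and the selection rule for $\hat F$,
\begin{equation}\label{eq:sel}
\tfrac23\cL(\hat F)\le E_n(U_{r,J})+\kappa+4W/n .
\end{equation}

The map $U\mapsto U^\dagger$ of Lemma~\ref{lem:feedback} is nonrandom, and $\bigcup_{j<J}\cU_{r,j}$ has at most $e^{23rJ\ell}$ members. So Lemma~\ref{lem:count}(ii) also gives $\EE e^{W'}\le1$ for
\[
W'=\max_{0\le j<J}\ \max_{U\in\cU_{r,j}}\{-nE_n(U^\dagger)/4-23rJ\ell\}.
\]
Let $\delta_j=R_n(U_{r,j})-R_n(F)$. Lemmas~\ref{lem:pass} and~\ref{lem:feedback} show that, for $j<J$,
\[
\delta_{j+1}\le(1-a)\delta_j+E_n(F)+20\tau+\kappa+4W'/n .
\]
Here $\delta_0\le1+B\le2n$ and $(1-a)^J\le n^{-2}$. With $s=\sum_{j<J}(1-a)^j\le1/a$, solving the recursion and using~\eqref{eq:sel} gives
\[
\tfrac23\cL(\hat F)\le(1+s)\{E_n(F)+\kappa\}+20s\tau+\frac{2+4W+4sW'}n .
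\]
Jensen's inequality gives $\EE W\le0$ and $\EE W'\le0$, which proves~\eqref{eq:main}. If $\log\lambda=F$ then $E_n(F)=0$, and each of $W,W'$ exceeds $x$ with probability at most $e^{-x}$. \qed

\subsection*{Proof of Proposition~\ref{prop:lower}}

We first prove a general bound. Let $e_1,\dots,e_j$ be orthonormal in $L^2(Q)$ and let $\delta^2\le1/(11n)$. Suppose the log-hazards $F_\omega=\delta\sum_i\omega_ie_i$, $\omega\in\{\pm1\}^j$, are bounded by one. Then
\begin{equation}\label{eq:assouad}
\max_\omega\EE_\omega\cL(\check F)\ge cj\delta^2 .
\end{equation}
Under each $F_\omega$ we have $e^{-e}Q\le\mu\le Q$. Clipping $\check F$ to $[-1,1]$ does not increase $\cL$, and afterwards $\cL(\check F)\ge c\|\check F-F_\omega\|_Q^2$. Sample laws whose indices differ in one sign have Kullback--Leibler divergence at most $(e/2)n(2\delta)^2\le1/2$. By Pinsker's inequality their total variation distance is at most $1/2$. In this situation Assouad's lemma~\cite[Theorem 2.12]{Tsy} says that any estimator of $\omega$ makes at least $j/4$ sign errors in expectation, for some $\omega$. Each wrong sign of $\langle\check F,e_i\rangle_Q$ costs at least $\delta^2$, and~\eqref{eq:assouad} follows.

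Now assume $w>0$. Let $m\ge s_1\ge\dots\ge s_m$ be the eigenvalues of the Gram matrix, and let $e_i$ be the corresponding normalized combinations of $h_1,\dots,h_m$. The coefficients of $F_\omega$ have $\ell_1$ norm at most $\delta(jm/s_j)^{1/2}$. Choosing $\delta^2=\min\{s_j/(jm),1/(11n)\}$ gives the lower bound $c\min\{s_j/m,j/n\}$.

If $w/m<n^{-2}$, take $j=1$ and use $s_1\ge w$. Otherwise take $j=\lceil m/(2\log n)\rceil$, so that $(j-1)/(m-j+1)\le1/\log n$. Then $w^m\le m^{j-1}s_j^{m-j+1}$ implies $s_j\ge w(w/m)^{1/\log n}\ge e^{-2}w$. \qed

\subsection*{Proof of Proposition~\ref{prop:old}}

(i) Let $\kappa=\sup_{f\in\cF}\|f\|_\infty/\|f\|_\mu<\infty$ and $s=\sup\{g_{F^*}(f):f\in\cF,\ \|f\|_\mu=1\}$. Note that $\Lambda_L\le\lambda^*\le\Lambda_U$. For $\|f\|_\mu=1$, the variable $g_{F^*}(f)$ is an average of $n$ independent centred terms. These are bounded by $\kappa(1+\Lambda_U)$ and have variance at most $2\Lambda_U^2+2\Lambda_U$.

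Apply Bernstein's inequality on a $1/2$-net of the unit sphere with at most $5^d$ points, and Hoeffding's inequality to the entries of the empirical Gram matrix. For $n\ge n_0$ and $x\le cn$, with probability at least $1-2e^{-x}$,
\[
s^2\le C\frac{d+x}n,\qquad s\le\frac{\Lambda_L}{8e\kappa},\qquad
\|f\|_{\mu_n}^2\ge\tfrac12\|f\|_\mu^2\quad(f\in\cF).
\]
Here $C$ depends only on $\Lambda_U$, because for small $c$ and large $n_0$ the variance term in Bernstein's inequality dominates. We work on this event.

For $\|f\|_\mu\le1/\kappa$, Taylor's theorem gives
\[
R_n(F^*+f)-R_n(F^*)\ge-s\|f\|_\mu+\frac{\Lambda_L}{4e}\|f\|_\mu^2 .
\]
By convexity, the left side is at least $\Lambda_L\|f\|_\mu/(8e\kappa)$ when $\|f\|_\mu\ge1/\kappa$. Hence the strictly convex function $R_n$ has a unique minimizer $\bar F$, and $\|\bar F-F^*\|_\mu\le4es/\Lambda_L\le1/\kappa$. Since $R_n(F^*)\ge-\|F^*\|_\infty$, the set $\{R_n\le2\}$ lies in $\{\|F\|_\infty\le A\}$ for a nonrandom $A$ independent of $n$.

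Increase $n_0$ so that $\sqrt2\kappa\nu_n\le1$, $e^{A+1}\nu_n^2\le1$ and $\Psi_n>A+1$. If $R_n(F_k)\le2$, the next iterate has uniform norm at most $A+1$. It is therefore accepted, and
\[
R_n(F_{k+1})\le R_n(F_k)-\frac{\e\nu_n}{k+1}\|\nabla R_n(F_k)\|_{\mu_n}+\frac1{2(k+1)^2}.
\]
Since $R_n(0)\le1$ and the last terms sum to less than one, induction gives $R_n(F_k)\le2$ throughout. So the uniform norm rule is never triggered.

If the gradient vanishes at some step, the output is $\bar F$. Otherwise the last display shows that $R_n(F_k)$ converges and that $\liminf_k\|\nabla R_n(F_k)\|_{\mu_n}=0$. The iterates are bounded, so convexity gives $R_n(F_k)\to R_n(\bar F)$, and hence $F_k\to\bar F$.

Finally, $\|e^{\bar F}-\lambda^*\|_\mu\le e\Lambda_U\|\bar F-F^*\|_\mu$. In both cases of (A), $\lambda^*-\lambda$ is orthogonal to $e^{\bar F}-\lambda^*$ in $L^2(\mu)$. This proves (i).

(ii) Let $A_1,\dots,A_d$ be the intervals. Here $\nabla R_n(F)=e^F-\lambda_n$, where $\lambda_n=\pi_n(A_j)/\mu_n(A_j)$ on $A_j$. With probability tending to one, at least half the subjects survive to time one, so the time density of $\mu_n$ lies in $[1/2,1]$. The martingale isometry gives $\EE\{\pi_n(A_j)-\mu_n(A_j)/2\}^2=\mu(A_j)/(2n)$. Hence $\|\lambda_n-1/2\|_{\mu_n}^2=O_p(d/n)=o_p(1)$.

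Fix $\beta\in(\e,1)$ and consider the unit-norm stump
\[
h=\beta\,\frac{I_{A_1^c}}{\mu_n(A_1^c)^{1/2}}+\sqrt{1-\beta^2}\,\frac{I_{A_1}}{\mu_n(A_1)^{1/2}} .
\]
If $F=-sh$ with $s\ge0$ and $\|F\|_\infty<\Psi_n$, then
\[
\|e^F-1\|_{\mu_n}\le s\le\Psi_n\{(1-\beta^2)d\}^{-1/2}\to0 .
\]
Uniformly over such $F$, the gradient is therefore within $o_p(1)$ of the constant $1/2$ in $L^2(\mu_n)$. The cosine between $h$ and this constant tends to $\beta>\e$. So, with probability tending to one, $h$ is an $\e$-gradient at all such $F$, and we may take $h_k=h$ at every step. The step sizes have infinite sum, so the iteration stops at such an $F$. Since $\mu\le2\mu_n$ on functions of time, $\|\tilde\lambda-1\|_\mu\to0$ in probability. \qed

\subsection*{Proof of Proposition~\ref{prop:trees}}

Since $\cL\le1$, we may assume that $n$ is large.

\emph{Step 1: the determinants.} We show that
\begin{equation}\label{eq:wtree}
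w_m\le C_qp^q(\log n)^{2\bar q}/m,
\end{equation}
using a dyadic factorization familiar from discrepancy theory~\cite{MNT}. A split on $z_k$ is a sum of $O(\log n)$ indicators of dyadic blocks of grid cells. The differences of successive soft splits, together with the last soft split, are nonnegative and sum to at most one. They can therefore play the role of grid cells for $u$. A tree is a signed sum of at most $4^q$ orthants.

Let $(\varphi_\iota)$ list the products of dyadic blocks in at most $q$ coordinates of $z$, or in $u$, or in $(t,u)$. For each choice of coordinates and block lengths these products sum to at most one. Hence $\sum_\iota\varphi_\iota^2\le A_1=C_qp^q\log^{\bar q}n$. Every $h\in\cH$ equals $\sum_\iota c_{h\iota}\varphi_\iota$ with $\sum_\iota c_{h\iota}^2\le A_2=C_q\log^{\bar q}n$.

A Gram matrix of $m$ learners thus has the form $\Gamma=G\Sigma G^\top$, with $\operatorname{tr}\Sigma\le A_1$ and $\operatorname{tr}GG^\top\le mA_2$. The singular values of $G\Sigma^{1/2}$ sum to at most $(mA_1A_2)^{1/2}$, and their geometric mean is $(\det\Gamma)^{1/(2m)}$. This proves~\eqref{eq:wtree}.

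\emph{Step 2: the index.} Put $\delta=n^{-1/(2+\sigma)}$. We construct an ensemble $\tilde f$ of norm at most $C\delta^{1-\sigma}$ with $\|\tilde f-f\|_\infty\le C$.

Under (V), let $\tilde f(z)=f(z^+)$, where $z^+$ rounds each coordinate up to the grid. This rounds the corner of each orthant down, which changes the orthant only on $q$ slabs. So $\tilde f$ has norm at most $K$, and Minkowski's inequality gives $\|\tilde f-f\|_\mu^2\le qK^3/n$.

Under (H), treat each $f_S$ separately. Cut axis $k$ at grid points into $O(\delta^{-1/\beta_k})$ intervals of length $O(\delta^{1/\beta_k})$. This is possible because $\delta^{1/\beta_k}\ge\delta^\sigma\ge1/n$. Replace $f_S$ on each cell by its value at the upper corner, with uniform error $O(\delta)$. The result is a constant plus a combination of $O(\delta^{-\sigma})$ orthants. Their coefficients are mixed differences over adjacent cells, and so are $O(\delta)$. Since $\sigma\ge1$, the norm is $O(\delta^{1-\sigma})$.

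\emph{Step 3: the link.} Let $\bar u$ be $u$ clipped to $[-K,K]$. By~\eqref{eq:model}, $\log\lambda$ is the fixed point of
\[
\Phi^\circ(z,u)=\frac{f(z)}K+\int_0^{\bar u}\Big\{1-\frac{\dot\psi(t,v)}K\Big\}dv .
\]
For $v\in n^{-1}\mathbb Z\cap[-K,K)$, let $c_v(t)$ be the integral of the same integrand over $[v,v+1/n]$. Put $a=K^{-2}$. Then $0\le c_v\le(1-a)/n$, and $c_v$ is $(1/n)$-Lipschitz. Define
\[
\Phi(z,u)=\frac{\tilde f(z)}K+\sum_vc_v(t^+)\{\varrho_v(u)-\varrho_v(0)\}.
\]
Each of the $2Kn$ summands is an ensemble of norm at most $4/n$. So $\Phi$ has norm at most $B=C\delta^{1-\sigma}\le\e n$. It is nondecreasing and $(1-a)$-Lipschitz in $u$, and $|\Phi-\Phi^\circ|\le|\tilde f-f|+(K+1)/n$. Its fixed point $F\in\cI(B,a)$ therefore satisfies
\[
|F-\log\lambda|\le a^{-1}\{|\tilde f-f|+(K+1)/n\}.
\]
In particular $F$ is bounded uniformly in $n$, so $D(F)\le C\|F-\log\lambda\|_\mu^2$. This is $O(1/n)$ under (V) and $O(\delta^2)$ under (H). The constants in Steps 2 and 3 do not depend on $p$.

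\emph{Step 4: the rates.} Apply Proposition~\ref{prop:main}, in which $J=O(\log n)$. For (i), use~\eqref{eq:wtree} with $m=\lceil\{B^2n(\log n)^{2\bar q-2}\}^{1/3}\rceil$, and note that $(B/n)^{2/3}=O(\delta^2)$. For (ii), use $w_m\le1$ with $m=\lceil\{n/(\log n\log(np))\}^{1/2}\rceil$. In both cases $\tau\log^8n$ is bounded.

For (iii), clipping $\log\lambda$ to a long enough interval makes $D$ arbitrarily small, by dominated convergence. On uniformly bounded sets $D$ is continuous in $L^1((1+\lambda)\mu)$. Approximating first by continuous functions and then uniformly by polynomials, we find polynomials $f$ with $D(f)$ arbitrarily small. Such an $f$ is a mixture of orthants of order $p+1$ with finite total variation. So the functions $f(z^+)$ are ensembles of bounded norm, and they converge uniformly to $f$. Proposition~\ref{prop:main} with $a=1$ and $m=\lceil\sqrt n\rceil$ gives $\limsup_n\EE\cL(\hat F)\le3D(f)$.

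\emph{Step 5: optimality.} Take $\psi=u$, $Y(t)=I(T\ge t)$ and static uniform covariates. Place tent functions of height $c\delta$ on $j=\lceil\delta^{-\sigma}\rceil$ equal time intervals. For small $c$, all their signed sums satisfy (H) with exponent $1/\sigma$, and also (V) when $\sigma=1$. Each tent has squared norm of order $c^2/n$, so~\eqref{eq:assouad} gives a lower bound of order $j/n\asymp n^{-2/(2+\sigma)}$.

For (ii), apply~\eqref{eq:assouad} to $e_k=2I(x_k>1/2)-1$ for $k\le\lfloor\sqrt n\rfloor$, with amplitude $1/(4\sqrt n)$. These log-hazards satisfy (V), and the lower bound is of order $n^{-1/2}$. \qed

\begin{thebibliography}{99}\small
\bibitem{Aalen} O. Aalen. Nonparametric inference for a family of counting processes. \emph{Ann. Statist.} 6:701--726, 1978.
\bibitem{BCDD} A. Barron, A. Cohen, W. Dahmen and R. DeVore. Approximation and learning by greedy algorithms. \emph{Ann. Statist.} 36:64--94, 2008.
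\bibitem{BC} A. Barron and T. Cover. Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37:1034--1054, 1991.
\bibitem{CGG} F. Comte, S. Ga\"iffas and A. Guilloux. Adaptive estimation of the conditional intensity of marker-dependent counting processes. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 47, 2011.
\bibitem{GH} I. Globus-Harris, D. Harrison, M. Kearns, A. Roth and J. Sorrell. Multicalibration as boosting for regression. \emph{ICML}, 2023.
\bibitem{Haim} D. Haimovich, F. Linder, L. Perini, N. Tax and M. Vojnovi\'c. On the convergence of multicalibration gradient boosting. arXiv:2602.06773, 2026.
\bibitem{HM} J. Horowitz and E. Mammen. Rate-optimal estimation for a general class of nonparametric regression models with unknown link functions. \emph{Ann. Statist.} 35:2589--2619, 2007.
\bibitem{HTY} L. Hu, K. Tian and C. Yang. Omnipredicting single-index models with multi-index models. \emph{STOC}, 2025.
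\bibitem{HS} J. Huang and C. Stone. The $L_2$ rate of convergence for event history regression with time-dependent covariates. \emph{Scand. J. Statist.} 25:603--620, 1998.
\bibitem{Kalai} A. Kalai. Learning monotonic linear functions. \emph{COLT}, 2004.
\bibitem{LCI} D. Lee, N. Chen and H. Ishwaran. Boosted nonparametric hazards with time-dependent covariates. \emph{Ann. Statist.} 49:2101--2128, 2021.
\bibitem{Lemler} S. Lemler. Oracle inequalities for the Lasso in the high-dimensional Aalen multiplicative intensity model. \emph{Ann. Inst. H. Poincar\'e Probab. Statist.} 52, 2016.
\bibitem{LS} Y. Li and J. Siegel. Entropy-based convergence rates of greedy algorithms. \emph{Math. Models Methods Appl. Sci.} 34, 2024.
\bibitem{LZ} Y. Li and G. Zhang. Sharp convergence rates for Chebyshev greedy algorithm in Sobolev spaces. arXiv:2612.28766, 2026.
\bibitem{LNG} O. Linton, J. Nielsen and S. van de Geer. Estimating multiplicative and additive hazard functions by kernel methods. \emph{Ann. Statist.} 31:464--492, 2003.
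\bibitem{MNT} J. Matou\v sek, A. Nikolov and K. Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.
\bibitem{Munch} A. Munch, T. Gerds, M. van der Laan and H. Rytgaard. Estimating conditional hazard functions and densities with the highly-adaptive lasso. arXiv:2404.11083, 2024.
\bibitem{Pakbin} A. Pakbin, X. Wang, B. Mortazavi and D. Lee. BoXHED2.0: Scalable boosting of dynamic survival analysis. \emph{J. Stat. Softw.} 113(3), 2025.
\bibitem{Sand} O. Sandqvist. Event history analysis with time-dependent covariates via landmarking supermodels and boosted trees. arXiv:2601.17605, 2026.
\bibitem{SX} J. Siegel and J. Xu. Optimal convergence rates for the orthogonal greedy algorithm. \emph{IEEE Trans. Inform. Theory} 68, 2022.
\bibitem{Tsy} A. Tsybakov. \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Wang} X. Wang, A. Pakbin, B. Mortazavi, H. Zhao and D. Lee. BoXHED: Boosted eXact Hazard Estimator with Dynamic covariates. \emph{ICML}, PMLR 119:9973--9982, 2020.
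\end{thebibliography}

\end{document}
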